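\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\hy}{\hat{\boldsymbol{y}}}
\newcommand{\rY}{\mathsf{Y}}
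\newcommand{\rZ}{\mathsf{Z}}
\newcommand{\cfg}{\mathrm{cfg}}
\newcommand{\bigO}{\mathcal{O}}

\title{Stagewise Attraction and Absorption in Flow Matching and Classifier-Free Guidance from a One-Step Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Su, and Wang proved that trajectories of flow matching and classifier-free guidance (CFG) contract toward a ball around a mean, then toward a convex hull, and finally toward a neighborhood of a possibly nonconvex cluster. The last stage is the main theorem of their theory, and its proof is long. We give a short proof, with the original hypotheses and constants, that treats guided and unguided sampling in continuous and discrete time together. The dynamics are handled by the triangle inequality for one Euler step, and the posterior is localized inside the cluster by one application of Jensen's inequality. No distance function is differentiated, and the cluster is not decomposed. The earlier stages follow from the same one-step lemma. With $t_0$ the start of the final stage, a few more lines reduce the radius of the absorbing neighborhood from $\bigO\bigl((1-t_0)\sqrt{\log(1/(1-t_0))}\bigr)$ to the square of this order.
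\end{abstract}

\section{Introduction}

Flow matching generates a sample by transporting Gaussian noise along an ODE \citep{lipman,liu}, and classifier-free guidance (CFG) steers that ODE toward a chosen class \citep{ho}. A growing literature asks how the geometry of the data constrains a single trajectory of such a sampler \citep{permenter,wan,liuzuazua,cao}.

\citet{csw} answer this question stage by stage. For suitable sets $S$, they show that $\dist(\bx_t,tS)/(1-t)$ never increases, either along the ideal ODE or along its Euler scheme. In the first two stages $S$ is convex. Their main theorem concerns the final stage, where $S$ is a thin neighborhood of a nonconvex cluster. Its four versions (unguided or guided, continuous or discrete) are derived from eleven lemmas and a prediction-gap theorem, through two first-exit arguments and two inductions. This paper derives all four at once from three short lemmas.

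We make three contributions.
\begin{itemize}
\item \emph{A short proof of the final-stage theorem.} Theorem~\ref{thm:final} has the hypotheses, radius, and contraction factor of \citet{csw}, and it allows any Euler grid. Its only geometric input is the classical inequality \eqref{eq:federer}, which the original proof also uses.
\item \emph{One lemma for every stage.} The mean-ball and convex-hull theorems follow from the same one-step lemma, again with their original constants.
\item \emph{A quadratic radius.} Theorem~\ref{thm:sharp} squares the order of the final radius. For Euler sampling, the new order is optimal up to its logarithmic factor.
\end{itemize}

The closest work is \citet{csw}, which contains the only earlier proof of the final-stage theorem known to us. Our argument departs from it in three places. First, we track the signed quantity $\dist(\bx_t,t\Omega)-tr$, where $\Omega$ is the cluster, and obtain the ODE statement from the Euler step. This removes the differentiability theory of distance functions and the analysis of projections onto the inflated cluster. A truncation replaces the first-exit arguments. Second, Jensen's inequality replaces the division of the cluster into near, far, and reference regions. Third, the conditional and unconditional posteriors agree once both are conditioned on the cluster, so guidance needs no separate localization. We retain two ideas of that paper: comparing an Euler iterate with a convex combination of a nearest point and the posterior mean, and bounding the posterior mass outside the cluster by a ratio of Gaussian weights. A bound of the latter kind already appears in \citet{wan}, who prove attraction to the convex hull of a cluster.

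The tools themselves are classical. Deducing invariance for a flow from its Euler steps goes back to \citet{nagumo}. Our Jensen step is the nonnegativity of relative entropy, and \citet{jiang} use the same device to bound the score of a Gaussian mixture. The view of denoising as approximate projection is developed by \citet{permenter} and \citet{zhang}, and \citet{alieva} study attraction to smooth manifolds for stochastic samplers. The quadratic radius uses a form of the convexity-defect bound for sets of positive reach \citep{attali,kim}. \citet{zhou} obtain a quadratic bias for gradient ascent on a fixed landscape near a smooth manifold, also by combining reach with a posterior second moment.

Table~\ref{tab:summary} shows where each result is recovered. Every row covers both the ODE and the Euler scheme, with or without guidance.

\begin{table}[h]
\centering\small
\caption{The results of this paper, by stage.}\label{tab:summary}
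\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Stage}&\textbf{Ref}&\textbf{Attracting set}&\textbf{In \citet{csw}}\\
\midrule
Early&Theorem~\ref{thm:early}&mean ball&Sections 4.1, 5.1, Appendix E\\
Early and inter.&Theorem~\ref{thm:hull}&(inflated) convex hull&Sections 4.2, 5.2, Appendix E\\
Final&Theorem~\ref{thm:final}&cluster neighborhood&Sections 4.3, 5.3, Appendix E\\
Final&Theorem~\ref{thm:sharp}&thinner cluster neighborhood&no counterpart\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Paper Organization.} Section~\ref{sec:setup} fixes the dynamics and notation. Section~\ref{sec:stages} states the stagewise theorems, Section~\ref{sec:sharp} sharpens the final radius, and Section~\ref{sec:conclusion} closes with open questions. The appendix contains the proofs.

\section{Problem Formulation and Notation}\label{sec:setup}

\subsection{Flow Matching and Classifier-Free Guidance}

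Let $p_\emptyset$ be a probability measure on $\R^d$ with compact support $\D=\D_\emptyset$. Let $\D_c\subseteq\D$ be closed with positive mass, and put $p_c:=p_\emptyset(\,\cdot\mid\D_c)$. For $t\in[0,1)$ and $\bx\in\R^d$, the \emph{posterior} is the probability measure
\[
\eta_t^{\bx}(\dd\by)\ \propto\ \exp\Bigl(-\tfrac{\|\bx-t\by\|^2}{2(1-t)^2}\Bigr)\,p_\emptyset(\dd\by).
\]
For $F\subseteq\D$ of positive mass, let $\hy_t^F(\bx)$ be the mean of $\eta_t^{\bx}(\,\cdot\mid F)$. For $\star\in\{\emptyset,c\}$ and a guidance scale $w\ge1$, set
\[
\hy_{t,\star}:=\hy_t^{\D_\star},\qquad
\hy_{t,\cfg}:=\hy_{t,c}+(w-1)(\hy_{t,c}-\hy_{t,\emptyset}).
\]
The ideal vector field is $(\hy_{t,\cfg}(\bx)-\bx)/(1-t)$. The choice $w>1$ gives CFG, and $w=1$ gives conditional flow matching. Taking $w=1$ and $\D_c=\D$ gives unconditional flow matching. The Jacobian of $\hy_t^F$ is $t/(1-t)^2$ times a covariance matrix of norm at most $\diam(\D)^2$, so the associated ODE has unique solutions on $[0,1)$.

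\subsection{Continuous and Discrete Trajectories}

A \emph{trajectory with targets $\mm_t$} is a family $(\bx_t)_{t\in I}$ of one of two kinds.
\begin{enumerate}
\item \emph{ODE:} $I\subseteq[0,1)$ is an interval with least element $t_0$, the path is $C^1$, and $\dot\bx_t=(\mm_t-\bx_t)/(1-t)$.
\item \emph{Euler:} $I$ is a grid $0\le t_0<\dots<t_N\le1$, and $\bx_{t_{i+1}}=\bx_{t_i}+(t_{i+1}-t_i)(\mm_{t_i}-\bx_{t_i})/(1-t_i)$.
\end{enumerate}
It is a \emph{sampling trajectory} if $\mm_t=\hy_{t,\cfg}(\bx_t)$. A trajectory \emph{contracts toward} a compact set $S$ if
\begin{equation}\label{eq:contract}
\dist(\bx_t,tS)\le\tfrac{1-t}{1-s}\dist(\bx_s,sS)
\qquad\text{for all }s\le t\text{ in }I\text{ with }s<1.
\end{equation}
This inequality contains the three conclusions listed in the theorems of \citet{csw}. The distance is nonincreasing (\emph{attraction}). It is $\bigO(1-t)$, by taking $s=t_0$. Once it vanishes, it stays zero (\emph{absorption}).

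\subsection{Basic Notation}

For $\star\in\{\emptyset,c\}$, let $D_\star:=\diam(\D_\star)$ and $M_\star:=\max_{\by\in\D_\star}\|\by\|$, and let $\bar\by_\star$ be the mean of $p_\star$. The closed $r$-neighborhood $B_r(A)$ of a nonempty compact set $A$ satisfies
\begin{equation}\label{eq:offset}
\dist(\bx,tB_r(A))=\max\{\dist(\bx,tA)-tr,\,0\},\qquad t\ge0.
\end{equation}
For $E\subseteq\D$ of positive mass and $\gamma>0$, we use the nonincreasing function
\[
\ell_{E,\gamma}(t):=\tfrac{1-p_\emptyset(E)}{p_\emptyset(E)}\exp\Bigl(-\tfrac{t^2\gamma}{2(1-t)^2}\Bigr),\qquad t\in[0,1).
\]
A closed set $A$ is \emph{$\rho$-prox-regular} if each $\bu$ with $\dist(\bu,A)<\rho$ has a unique nearest point $\bq=\Proj_A(\bu)$ in $A$. For such $\bu$ and $\bq$, \citet[Theorem~4.8(7)]{federer} gives
\begin{equation}\label{eq:federer}
\langle\bu-\bq,\by-\bq\rangle\le\tfrac{\|\bu-\bq\|}{2\rho}\,\|\by-\bq\|^2,\qquad\by\in A.
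\end{equation}

\section{Stagewise Geometry with and without Guidance}\label{sec:stages}

The theorems of this section are due to \citet{csw}. We state them in temporal order, merging the four versions of each.

\subsection{Early-stage Attraction by the Mean}

Near $t=0$ the posterior is close to the prior, so the target is close to $\bar\by_{\cfg}:=w\bar\by_c+(1-w)\bar\by_\emptyset$. Put $M_w:=wM_c+(w-1)M_\emptyset$ and $D_w:=wD_c+(w-1)D_\emptyset$. Given $\bx_0$ and $T\in(0,1)$, define
\[
g_\star:=D_\star\Bigl[\tfrac{T}{1-T}\|\bx_0\|+\tfrac{T^2}{(1-T)^2}(M_w+M_\star)\Bigr],\qquad
r_{\mathrm{mean}}:=wM_c(e^{g_c}-1)+(w-1)M_\emptyset(e^{g_\emptyset}-1).
\]

\begin{theorem}[Early stage]\label{thm:early}
Consider a sampling trajectory with $t_0=0$ and $I\subseteq[0,T]$.
\begin{enumerate}
\item[(i)] \emph{(Attraction)} It contracts toward $S=B_{r_{\mathrm{mean}}}(\bar\by_{\cfg})$.
\item[(ii)] \emph{(Non-entry)} If $(1-T)\|\bx_0\|>T(D_w+r_{\mathrm{mean}})$, then $\dist(\bx_t,tS)$ is positive and strictly decreasing on $I$.
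\end{enumerate}
\end{theorem}
Appendix~\ref{app:early} contains the proof.

\subsection{Early and Intermediate Attraction and Absorption by Convex Hulls}

Guidance can push the target out of $C:=\Conv(\D_c)$. Along a sampling trajectory, we measure this effect from time $s\in I\setminus\{1\}$ onward by
\[
\epsilon(s):=(w-1)\sup\bigl\{\|\hy_{t,c}(\bx_t)-\hy_{t,\emptyset}(\bx_t)\|:t\in I,\ s\le t<1\bigr\}.
\]

\begin{theorem}[Convex hull]\label{thm:hull}
Consider a sampling trajectory and a time $s\in I\setminus\{1\}$.
\begin{enumerate}
\item[(i)] \emph{(Attraction and absorption)} The tail $(\bx_t)_{t\ge s}$ contracts toward $B_{\epsilon(s)}(C)$. For $w=1$, this set is $C$.
\item[(ii)] \emph{(Exponential refinement)} Suppose that $p_\emptyset(\D_c)<1$ and
\[
\Delta:=\dist\bigl(B_{\epsilon(t_0)}(C),\D\setminus\D_c\bigr)^2-(\epsilon(t_0)+D_c)^2>0.
\]
If $\bx_t\in tB_{\epsilon(t_0)}(C)$ for some $t\le s$, then $\epsilon(s)\le(w-1)D_\emptyset\,\ell_{\D_c,\Delta}(s)$.
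\end{enumerate}
\end{theorem}
Appendix~\ref{app:hull} contains the proof.

\subsection{Final-stage Attraction and Absorption by a Local Cluster}

In the final stage the attracting set need not be convex, and the following conditions take the place of convexity.

\begin{assumption}[Local cluster]\label{ass}
The set $\Omega\subseteq\D_c$ is closed, with $0<p_\emptyset(\Omega)<1$ and diameter $D_\Omega$, and $R>0$ is fixed.
\begin{enumerate}
\item[(i)] \emph{Geometry:} $\Omega$ is $\rho$-prox-regular with $\rho>R$.
\item[(ii)] \emph{Mass:} for some $c_\Omega,\alpha,s_\Omega>0$, we have $p_c(\Omega\cap B_\zeta(\by))\ge c_\Omega\zeta^\alpha$ whenever $\by\in\Omega$ and $0<\zeta\le s_\Omega$.
\item[(iii)] \emph{Isolation:} $\gamma:=\dist(B_R(\Omega),\D\setminus\Omega)^2-(R+D_\Omega)^2>0$.
\end{enumerate}
\end{assumption}

Let the starting time $t_0\in(0,1)$ be such that
\begin{equation}\label{eq:time}
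\varepsilon:=2(1-t_0)\sqrt{(2\alpha+1)\log\tfrac1{1-t_0}}
\qquad\text{satisfies}\qquad
\varepsilon^2\le\min\{1,(8R+4)s_\Omega\}.
\end{equation}
With $c_{\mathrm{loc}}:=c_\Omega\bigl(\varepsilon^2/(8R+4)\bigr)^\alpha$, define
\begin{equation}\label{eq:radius}
r_\Omega:=\frac{\varepsilon}{t_0\sqrt{1-R/\rho}}
+\frac{D_\Omega}{c_{\mathrm{loc}}}\exp\Bigl(-\frac{\varepsilon^2}{4(1-t_0)^2}\Bigr)
+2wM_\emptyset\,\ell_{\Omega,\gamma}(t_0).
\end{equation}
These are exactly the time restriction and the radius of \citet{csw}, for CFG and for the unconditional flow.

\begin{theorem}[Final stage; main theorem]\label{thm:final}
Suppose that Assumption~\ref{ass} and \eqref{eq:time} hold. Consider a sampling trajectory, continuous or discrete, with
\begin{equation}\label{eq:capture}
\dist\bigl(\bx_{t_0},t_0B_{r_\Omega}(\Omega)\bigr)+r_\Omega\le t_0R.
\end{equation}
\begin{enumerate}
\item[(i)] \emph{(Attraction)} For all $s\le t$ in $I$ with $s<1$,
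\[
\dist\bigl(\bx_t,tB_{r_\Omega}(\Omega)\bigr)\le\tfrac{1-t}{1-s}\dist\bigl(\bx_s,sB_{r_\Omega}(\Omega)\bigr).
\]
\item[(ii)] \emph{(Rate)} This distance is nonincreasing and is $\bigO(1-t)$.
\item[(iii)] \emph{(Absorption)} If $\bx_s\in sB_{r_\Omega}(\Omega)$, then $\bx_t\in tB_{r_\Omega}(\Omega)$ at all later times $t\in I$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:final} contains the proof.

\begin{remark}[Prediction gap]
Under isolation alone, Lemma~\ref{lem:leak} with $E=A=\Omega$ gives $\|\hy_{t,c}(\bx)-\hy_{t,\emptyset}(\bx)\|\le D_\emptyset\ell_{\Omega,\gamma}(t)$ on $tB_R(\Omega)$. Since $D_\emptyset\le2M_\emptyset$, this implies the prediction-gap bound of \citet{csw}.
\end{remark}

\begin{remark}[General time schedules]
Let $a\in C^1[0,1]$ satisfy $a(0)=0$, $a(1)=1$, and $\dot a>0$ on $[0,1)$. For $\rY\sim p_\star$ and an independent standard Gaussian $\bxi$, the ideal field of this schedule is
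\[
\E\bigl[\dot a(t)(\rY-\bxi)\bigm|a(t)\rY+(1-a(t))\bxi=\bx\bigr]
=\dot a(t)\,\tfrac{\hy_{a(t),\star}(\bx)-\bx}{1-a(t)}.
\]
By the chain rule and uniqueness, its ODE trajectories, guided or not, are $t\mapsto\bx_{a(t)}$. They therefore inherit each estimate with $a(s),a(t)$ in place of $s,t$.
\end{remark}

\section{A Sharper Final-stage Radius}\label{sec:sharp}

The proof of Theorem~\ref{thm:final} controls a second moment of the posterior. For $t_0\in(0,1)$, put $\sigma_0:=(1-t_0)/t_0$ and $\mu(\zeta):=\inf_{\by\in\Omega}p_c(\Omega\cap B_\zeta(\by))$. The bound it produces is $b^2$, where $b\ge0$ is defined by
\begin{equation}\label{eq:b}
b^2:=\min\Bigl\{D_\Omega^2,\ \inf_{\zeta>0}\frac{\zeta^2+2R\zeta+2\sigma_0^2\log(1/\mu(\zeta))}{1-R/\rho}\Bigr\}.
\end{equation}
Averaging points of a prox-regular set moves them off the set only at second order in their spread. This lets us replace $b$ by $b^2/\rho$.

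\begin{theorem}[Quadratic radius]\label{thm:sharp}
Suppose that parts (i) and (iii) of Assumption~\ref{ass} hold. For $t_0\in(0,1)$, let
\[
r_*:=\min\{b,\,b^2/\rho\}+wD_\emptyset\,\ell_{\Omega,\gamma}(t_0).
\]
\begin{enumerate}
\item[(i)] \emph{(Attraction and absorption)} If $r_*\le r\le R$, every sampling trajectory with $\dist(\bx_{t_0},t_0\Omega)<t_0R$ contracts toward $B_r(\Omega)$.
\item[(ii)] \emph{(Size)} As $t_0\uparrow1$, we have $r_*\to0$. If Assumption~\ref{ass}(ii) also holds, then $r_*=\bigO\bigl((1-t_0)^2\log\frac1{1-t_0}\bigr)$, and $r_*\le r_\Omega$ under \eqref{eq:time}.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:sharp} contains the proof.

\begin{remark}[The exponent two is optimal for Euler sampling]
Let $\Omega=\D_c$ be the unit circle in $\R^2$, with $w=1$ and $R=1/2$. Let $p_\emptyset$ put half its mass uniformly on $\Omega$ and half at $(5,0)$, so that Assumption~\ref{ass} holds. One Euler step from $(t_0,0)\in t_0\Omega$ to time $1$ lands at $(\E\cos\Theta,0)$, where $\Theta$ has density proportional to $\exp(\sigma_0^{-2}\cos\vartheta)$ on $[-\pi,\pi]$. Laplace's method gives $1-\E\cos\Theta\sim\sigma_0^2/2$. Hence absorption fails for any radius of order $o((1-t_0)^2)$.
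\end{remark}

\section{Conclusion}\label{sec:conclusion}

We derived the stagewise theory of \citet{csw} from an inequality for one Euler step. In the final stage, Jensen's inequality supplied the required control of the posterior, and the same control gave a quadratically smaller absorbing neighborhood.

Like the original theorem, our results concern ideal fields and assume that the trajectory has already come near the cluster. Predicting which cluster is reached lies beyond this argument. We also leave open whether the logarithm in Theorem~\ref{thm:sharp} is needed.

\appendix

\section{Guide to the Appendix}

Appendix~\ref{app:tools} proves two lemmas shared by the stages. Appendix~\ref{app:stages} treats the stages in order, and Appendix~\ref{app:sharp} proves the quadratic radius. The complete proof of the main theorem consists of Appendices~\ref{app:tools} and~\ref{app:final}.

\section{Auxiliary Tools}\label{app:tools}

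\subsection{From one Euler step to contraction}

Fix a trajectory, a nonempty compact set $A$, and $r\ge0$. Call a time $t\in I\setminus\{1\}$ \emph{good} if some $\bq\in A$ with $\|\bx_t-t\bq\|=\dist(\bx_t,tA)$ satisfies
\begin{equation}\label{eq:good}
\dist\bigl((1-h)\bq+h\mm_t,A\bigr)\le hr\qquad\text{for all }h\in[0,1].
\end{equation}
This holds if $\|\mm_t-\bq\|\le r$. It also holds if $A$ is convex and $\dist(\mm_t,A)\le r$, because $\dist(\cdot,A)$ is then convex.

\begin{lemma}[Contraction]\label{lem:step}
The trajectory contracts toward $B_r(A)$ in each of two cases:
\begin{enumerate}
\item[(a)] every time $t<1$ is good;
\item[(b)] for some $R\ge r$, we have $\dist(\bx_{t_0},t_0A)<t_0R$, and every time $t<1$ with $\dist(\bx_t,tA)<tR$ is good.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t<1$, put $V_t:=(\dist(\bx_t,tA)-tr)/(1-t)$. Let $t$ be good and $t<t'\le1$. Set $\theta:=\frac{1-t'}{1-t}$ and $h:=\frac{1-\theta}{t'}$, so that $t'(1-h)=\theta t$ and $h\in[0,1]$. The Euler step from $t$ to $t'$ is
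\[
\bx^+=\theta\bx_t+(1-\theta)\mm_t=\theta(\bx_t-t\bq)+t'\bigl((1-h)\bq+h\mm_t\bigr).
\]
The triangle inequality and \eqref{eq:good} give
\begin{equation}\label{eq:step}
\dist(\bx^+,t'A)-t'r\le\theta\dist(\bx_t,tA)-t'(1-h)r=(1-t')V_t.
\end{equation}
Let $K:=\infty$ in case (a), and $K:=(R-r)t_0/(1-t_0)$ in case (b). Then $V_{t_0}<K$. Since $t/(1-t)$ increases, every time with $V_t<K$ is good.

On a grid, \eqref{eq:step} thus applies at each step in turn, including a last step to $t'=1$. For the ODE, consider the continuous function $W:=\min\{V,K\}$. If $V_t<K$, then $\bx_{t'}=\bx^++o(t'-t)$ and \eqref{eq:step} give $W_{t'}\le W_t+o(t'-t)$ as $t'\downarrow t$. If $V_t\ge K$, then $W_{t'}\le K=W_t$. A continuous function with nonpositive upper right Dini derivative is nonincreasing. Hence $W\le V_{t_0}<K$, and $V=W$ is nonincreasing. In both settings, taking positive parts and using \eqref{eq:offset} yields \eqref{eq:contract}.
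\end{proof}

\subsection{Discarding distant data}

\begin{lemma}[Isolation]\label{lem:leak}
Let $E\subseteq\D_c$ be closed with $0<p_\emptyset(E)<1$, let $A\supseteq E$ be compact, and let $R\ge0$. Suppose that $\gamma:=\dist(B_R(A),\D\setminus E)^2-(R+\diam A)^2>0$. For $t\in[0,1)$ and $\bx\in tB_R(A)$, both $\|\hy_{t,c}(\bx)-\hy_t^E(\bx)\|$ and $\|\hy_{t,c}(\bx)-\hy_{t,\emptyset}(\bx)\|$ are at most $D_\emptyset\ell_{E,\gamma}(t)$. Consequently,
\[
\|\hy_{t,\cfg}(\bx)-\hy_t^E(\bx)\|\le wD_\emptyset\,\ell_{E,\gamma}(t).
\]
\end{lemma}

\begin{proof}
Write $\eta:=\eta_t^{\bx}$. The distance $\|\bx-t\by\|$ is at most $t(R+\diam A)$ on $E$, and at least $t\dist(B_R(A),\D\setminus E)$ on $\D\setminus E$. Hence $1-\eta(E)\le\eta(\D\setminus E)/\eta(E)\le\ell_{E,\gamma}(t)$. For $(F,G)=(E,\D_c)$ or $(\D_c,\D)$,
\[
\|\hy_t^G-\hy_t^F\|=\Bigl\|\tfrac1{\eta(G)}\int_{G\setminus F}(\by-\hy_t^F)\,\eta(\dd\by)\Bigr\|
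\le D_\emptyset\Bigl(1-\tfrac{\eta(F)}{\eta(G)}\Bigr)\le D_\emptyset\bigl(1-\eta(E)\bigr).\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:stages}}\label{app:stages}

\subsection{Proof of Theorem~\ref{thm:early}}\label{app:early}

\begin{proof}
The compact convex set $A:=w\Conv(\D_c)+(1-w)\Conv(\D)$ contains $\bar\by_{\cfg}$ and all targets. The path $\bx_t-(1-t)\bx_0$ is a trajectory with the same targets, and it starts at the origin. Lemma~\ref{lem:step}(a) with $r=0$ therefore keeps it in $tA$. Thus
\begin{equation}\label{eq:apriori}
\|\bx_t\|\le(1-t)\|\bx_0\|+tM_w,\qquad
\|\bx_t-t\bar\by_{\cfg}\|\ge(1-t)\|\bx_0\|-tD_w.
\end{equation}
On $\Conv(\D_\star)$, the gradient of $\by\mapsto\|\bx_t-t\by\|^2/(2(1-t)^2)$ has norm at most $t(\|\bx_t\|+tM_\star)/(1-t)^2$. By \eqref{eq:apriori} and $t\le T$, this function varies by at most $g_\star$ on $\D_\star$. The density of $\eta_t^{\bx_t}(\,\cdot\mid\D_\star)$ with respect to $p_\star$ then lies in $[e^{-g_\star},e^{g_\star}]$, so $\|\hy_{t,\star}(\bx_t)-\bar\by_\star\|\le M_\star(e^{g_\star}-1)$. Hence $\|\mm_t-\bar\by_{\cfg}\|\le r_{\mathrm{mean}}$, and Lemma~\ref{lem:step}(a) for the set $\{\bar\by_{\cfg}\}$ proves (i). In (ii), the second bound in \eqref{eq:apriori} gives positivity, and \eqref{eq:contract} then gives strict decrease.
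\end{proof}

\subsection{Proof of Theorem~\ref{thm:hull}}\label{app:hull}

\begin{proof}
Since $\hy_{t,c}\in C$, we have $\dist(\mm_t,C)\le\epsilon(s)$ for $s\le t<1$, and Lemma~\ref{lem:step}(a) gives (i). In (ii), part (i) applied from time $t_0$ shows that $\bx_t\in tB_{\epsilon(t_0)}(C)$ for all $t\ge s$. Apply Lemma~\ref{lem:leak} with $E=\D_c$, $A=C$, and $R=\epsilon(t_0)$, and use $\ell_{\D_c,\Delta}(t)\le\ell_{\D_c,\Delta}(s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:final}}\label{app:final}

\begin{lemma}[Posterior second moment]\label{lem:jensen}
Under Assumption~\ref{ass}(i), let $0<t_0\le t<1$ and $\dist(\bx,t\Omega)<tR$. If $\bq:=\Proj_\Omega(\bx/t)$ and $\rY\sim\eta_t^{\bx}(\,\cdot\mid\Omega)$, then $\E\|\rY-\bq\|^2\le b^2$, with $b$ as in \eqref{eq:b}.
\end{lemma}

\begin{proof}
The bound $D_\Omega^2$ is trivial. Put $\bu:=\bx/t$, $\sigma:=(1-t)/t\le\sigma_0$, and
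\[
H(\by):=\|\bu-\by\|^2-\|\bu-\bq\|^2=\|\by-\bq\|^2-2\langle\bu-\bq,\by-\bq\rangle.
\]
Since $\|\bu-\bq\|<R$, we have $H\le\zeta^2+2R\zeta$ on $B_\zeta(\bq)$, and \eqref{eq:federer} gives $H(\by)\ge(1-R/\rho)\|\by-\bq\|^2$ on $\Omega$. The law of $\rY$ is $Z^{-1}e^{-H/2\sigma^2}p_c$ restricted to $\Omega$. Integrating over $\Omega\cap B_\zeta(\bq)$ shows that the normalizing constant satisfies $Z\ge\mu(\zeta)e^{-(\zeta^2+2R\zeta)/2\sigma^2}$. By Jensen's inequality,
\begin{align*}
(1-R/\rho)\,\E\|\rY-\bq\|^2\le\E H(\rY)
&\le2\sigma^2\log\E\,e^{H(\rY)/2\sigma^2}\\
&=2\sigma^2\log\frac{p_c(\Omega)}{Z}
\le\zeta^2+2R\zeta+2\sigma_0^2\log\frac1{\mu(\zeta)}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:final}]
We first check that $b$ is at most one of the first two terms in \eqref{eq:radius}. Let $L:=\varepsilon^2/(4(1-t_0)^2)$. If $c_{\mathrm{loc}}\le e^{-L}$, the second term is at least $D_\Omega\ge b$. Otherwise take $\zeta:=\varepsilon^2/(8R+4)$, which is at most $\min\{1,s_\Omega\}$ by \eqref{eq:time}. Then $\mu(\zeta)\ge c_{\mathrm{loc}}>e^{-L}$, so
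\[
(1-R/\rho)\,b^2\le(2R+1)\zeta+2\sigma_0^2L=\frac{\varepsilon^2}4+\frac{\varepsilon^2}{2t_0^2}\le\frac{\varepsilon^2}{t_0^2},
\]
and $b$ is at most the first term. As $D_\emptyset\le2M_\emptyset$, in either case
\begin{equation}\label{eq:compare}
b+wD_\emptyset\,\ell_{\Omega,\gamma}(t_0)\le r_\Omega.
\end{equation}

Now let $t<1$ satisfy $\dist(\bx_t,t\Omega)<tR$, and let $\bq:=\Proj_\Omega(\bx_t/t)$. Lemma~\ref{lem:jensen}, Lemma~\ref{lem:leak} with $E=A=\Omega$, and \eqref{eq:compare} give
\[
\|\mm_t-\bq\|\le\|\hy_t^\Omega(\bx_t)-\bq\|+\|\mm_t-\hy_t^\Omega(\bx_t)\|
\le b+wD_\emptyset\,\ell_{\Omega,\gamma}(t_0)\le r_\Omega.
\]
So $t$ is good for $A=\Omega$ and $r=r_\Omega$. By \eqref{eq:capture} and \eqref{eq:offset}, we have $r_\Omega\le R$ and $\dist(\bx_{t_0},t_0\Omega)\le t_0R-(1-t_0)r_\Omega<t_0R$. Lemma~\ref{lem:step}(b) proves (i), which implies (ii) and (iii).
\end{proof}

\section{Proofs for Section~\ref{sec:sharp}}\label{app:sharp}

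The next lemma is a version of the convexity-defect bounds of \citet{attali} and \citet{kim}.

\begin{lemma}[Averages of a prox-regular set]\label{lem:variance}
If $\rZ$ is a random point of a compact $\rho$-prox-regular set $\Omega$, then $\dist(\E\rZ,\Omega)\le\E\|\rZ-\E\rZ\|^2/\rho$.
\end{lemma}

\begin{proof}
Let $\delta:=\dist(\E\rZ,\Omega)$ and $v:=\E\|\rZ-\E\rZ\|^2$. Since $\rZ\in\Omega$, we have $\delta^2\le v$, which settles the case $\delta\ge\rho$. If $0<\delta<\rho$, put $\bq:=\Proj_\Omega(\E\rZ)$ and average \eqref{eq:federer}:
\[
\delta^2=\E\langle\E\rZ-\bq,\rZ-\bq\rangle\le\frac{\delta}{2\rho}(v+\delta^2)\le\frac{\delta v}{\rho}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Let $t<1$ satisfy $\dist(\bx_t,t\Omega)<tR$, and take $\bq,\rY$ from Lemma~\ref{lem:jensen} with $\bx=\bx_t$. Using an independent coin, let $\rZ$ equal $\rY$ with probability $h$ and $\bq$ otherwise. Then
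\[
\E\rZ=(1-h)\bq+h\hy_t^\Omega(\bx_t),\qquad
\|\E\rZ-\bq\|\le hb,\qquad
\E\|\rZ-\E\rZ\|^2\le\E\|\rZ-\bq\|^2\le hb^2.
\]
With Lemma~\ref{lem:variance}, these give $\dist(\E\rZ,\Omega)\le h\min\{b,b^2/\rho\}$. By Lemma~\ref{lem:leak}, the point $(1-h)\bq+h\mm_t$ lies within $hwD_\emptyset\ell_{\Omega,\gamma}(t_0)$ of $\E\rZ$. Thus \eqref{eq:good} holds for $r\ge r_*$, and Lemma~\ref{lem:step}(b) applies.

(ii) By isolation, $\Omega$ is at positive distance from the rest of the support $\D$. Every ball centered in $\Omega$ therefore meets $\Omega$ in a set of positive mass. Cover $\Omega$ by finitely many such balls of radius $\zeta/2$. Each $B_\zeta(\by)$ with $\by\in\Omega$ contains one of them, so $\mu(\zeta)>0$. Letting $t_0\uparrow1$ and then $\zeta\downarrow0$ in \eqref{eq:b} gives $b\to0$. Under Assumption~\ref{ass}(ii), the choice $\zeta=\sigma_0^2$ gives $b^2=\bigO(\sigma_0^2\log(1/\sigma_0))$. The term $\ell_{\Omega,\gamma}(t_0)$ decays faster than any power of $1-t_0$. Finally, $r_*\le r_\Omega$ follows from \eqref{eq:compare}.
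\end{proof}

\end{document}
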